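\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Ub}{\bar U}

\begin{document}
\title{Exact Patience Thresholds of Two-Sided Rating Protocols with Recommended Roles for Service Exchange in Crowdsourcing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the service exchange dilemma of Lu et al., a continuum of anonymous users with discount factor $\omega$ choose between requesting and providing a service, and a provider's effort is misreported with probability $\varepsilon\in(0,1/2)$. Their optimal two-sided rating protocol has two labels, recommends each role with probability $1/2$ at both labels, and always loses welfare. We study the same game in steady state, but optimize over all label sets, recommended strategies and update rules, and let the recommended role depend on the label. Let $g$ be a client's net benefit from high effort, let $s<g$ be the cost of that effort, and put $d=s/(1-2\varepsilon)$. We prove that a sustainable protocol attains the social optimum exactly if and only if
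$\omega\bigl(1+\frac{\varepsilon\omega}{1-\varepsilon}\bigr)(g-\varepsilon d)\ge d$,
and that three labels then suffice. We also find the exact thresholds for two labels and for protocols under which a user's roles remain independent fair coin tosses. For $g>d$, no protocol has positive welfare once $\omega$ is at most $1-2\varepsilon$ times the first threshold. When the platform may suspend users, we determine the threshold for positive welfare in the range $\omega^2\le1-\varepsilon$ and, for $s<g<d$, the exact exponential rate at which the optimal loss vanishes as $\omega\to1$. The first characterization extends to arbitrarily many effort levels with binary reports.
\end{abstract}

\begin{IEEEkeywords}
service exchange, two-sided rating protocol, imperfect monitoring, social optimum, role recommendation, game theory
\end{IEEEkeywords}

\section{INTRODUCTION}

\IEEEPARstart{M}{any} crowdsourcing platforms draw their requesters and their workers from the same population. A user who asks a question today may answer one tomorrow. Answering takes effort, the benefit goes to a stranger, and the platform learns about the effort only through an unreliable report. Without an incentive mechanism nobody works, so nobody finds it worthwhile to ask.

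Incentives may be monetary or non-monetary. Token systems imitate money and become efficient in the limit of patient users \cite{tokens}. Rating protocols, which go back to Kandori \cite{kandori}, attach a label to each user and let the treatment of that user depend on it. With noisy reports, honest users are sometimes punished, and punishment by withheld service destroys welfare. This loss appears in the work of Dellarocas \cite{dellarocas} and of Zhang, Park and van der Schaar \cite{zps}. Xiao and van der Schaar \cite{xiao} use nonstationary recommendations to make it vanish as the discount factor tends to one, in a model where everybody is both a client and a server in every period.

Lu, Xin, Zhang, Liu and Li \cite{lu} added a choice of role to the game and introduced two-sided protocols, which update the ratings of clients as well as servers. They give a condition on the discount factor for a sustainable protocol to exist \cite[Thm.~2]{lu} and a procedure for choosing its parameters \cite[Thms.~3, 4]{lu}. Contest variants are studied in \cite{contest,multi}. The analysis in \cite{lu} has three limitations: (\emph{i}) it uses two labels and three predefined recommended strategies; (\emph{ii}) it gives every label the same probability $1/2$ of being a client; (\emph{iii}) it allows two levels of effort. Multi-level and continuous labels and efforts are proposed there as future work.

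In this paper we remove these limitations. The second one matters most. If the next role may depend on the report, a server can be punished by having to serve again, and no service need be withheld. The idea of obtaining exact efficiency by reallocating future favored positions is due to earlier work, notably Athey and Bagwell \cite{athey} and van der Schaar, Xiao and Zame \cite{sxz}. The latter is the closest result that we know. It treats finitely many identified players who condition on a public history, and its two-player example has a nondegenerate efficient set under the analogue of our condition $g>d$. For an anonymous population, the designer must also balance clients against servers in steady state. We determine how much patience this requires under the best possible protocol. Our main contributions are as follows.

\begin{enumerate}[(i)]
\item We give a necessary and sufficient condition for a sustainable protocol to attain the social optimum exactly. Necessity holds for arbitrary, even continuous, label sets, and three labels suffice (Theorem~\ref{t:main}). The result extends to arbitrary effort sets with binary reports (Theorem~\ref{t:effort}).
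\item We find the exact thresholds for binary labels, and for protocols whose role sequence has the same law as in \cite{lu} (Theorem~\ref{t:binary}). Whenever a protocol of the optimal form in \cite{lu} sustains any high effort, a binary protocol with that same law of roles attains the social optimum (Corollary~\ref{c:compare}).
\item Allowing suspension, we find the threshold for positive welfare in the range $\omega^2\le1-\varepsilon$. If the social optimum is attainable from some $\omega^*<1$ onward, then the optimal welfare is zero for $\omega\le(1-2\varepsilon)\omega^*$, with or without suspension (Theorem~\ref{t:exist}).
\item When $s<g<d$, the social optimum is never attained. Allowing suspension, we show that the optimal loss is $\exp(-(I+o(1))/(1-\omega))$ and identify $I$ (Theorem~\ref{t:rate}).
\end{enumerate}

We use promised utilities as in \cite{spear,aps} and exponential drift bounds as in \cite{hajek}. Suspension is borrowed from the isolation of workers in \cite{isolation}, and its use as a discipline device goes back to \cite{shapiro}.

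Section II describes the game and the protocols. Section III formulates the design problem, and Section IV contains the main theorems. Section V evaluates the thresholds, and Section VI lists what remains open.

\section{SYSTEM MODELS}

\subsection{Service Exchange Dilemma Game}

There is a unit mass of users with discount factor $\omega\in(0,1)$. In each period, each user becomes a client ($C$) or a server ($S$). The two sides are matched uniformly at random. The shorter side is matched entirely and the longer side is rationed uniformly. A matched server chooses high effort $H$ at cost $s>0$, or low effort $L$ at no cost. The report on the server is \emph{good} with probability $1-\varepsilon$ after $H$ and with probability $\varepsilon$ after $L$, where $0<\varepsilon<1/2$.

The payoffs are those of \cite{lu}. A client expects $(1-\varepsilon)b-c$ from $H$, $\varepsilon b-c$ from $L$, and $-c$ if unmatched. An unmatched server gets zero. We assume throughout that
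\[
\varepsilon b\le c\qquad\text{and}\qquad (1-\varepsilon)b-c>s .
\]
The first inequality makes $(S,S)$ a myopic equilibrium, as in \cite{lu}. The second says that high effort creates a surplus. Table~\ref{tab:not} defines our derived quantities. We often use the identities
\[
r=pd-s,\qquad 2pd=s+d,\qquad p(1+q)=1 .
\]

\begin{table}[ht]
\centering
\caption{Summary of Notation}\label{tab:not}
\begin{tabular}{l|l}
\hline
$p=1-\varepsilon$, \ $q=\varepsilon/p$, \ $h=1-\omega$, \ $X=1+q\omega$ & abbreviations\\
$g=pb-c$ & net benefit of a client who receives $H$\\
$d=s/(1-2\varepsilon)$ & least reward for a good report that induces $H$\\
$r=\varepsilon d$ & rent that this reward leaves to the server\\
$\Ub=(g-s)/2$ & social optimum, per user and period\\
\hline
\end{tabular}
\end{table}

\subsection{Two-Sided Rating Protocols}

\begin{definition}
A two-sided rating protocol consists of the following measurable objects.
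\begin{itemize}
\item A standard Borel space $\Theta$ of labels, with a possibly empty subset of \emph{suspended} labels whose holders are left out of the matching.
\item A recommended rate $\lambda:\Theta\to[0,1]$. A user chooses a rate, and becomes a client with that probability.
\item A recommended effort $\pi(\theta_S,\theta_C)\in\{H,L\}$ for each pair of server and client labels.
\item An update rule $\tau$, which draws a user's next label given his label, his chosen rate, his role and, if he is matched, his partner's label and the report.
\end{itemize}
\end{definition}

\emph{Remark:} The protocols analyzed in \cite{lu} have $\Theta=\{0,1\}$, $\lambda\equiv1/2$ and no suspension. We let $\tau$ see the chosen rate only in order to include them. Our constructions use just the realized role. Suspension is used only in Theorem~\ref{t:exist}(i) and in the construction for Theorem~\ref{t:rate}.

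\section{PROBLEM FORMULATION}

\subsection{Stationary Rating Distribution}

A user \emph{complies} if he follows $\lambda$ and $\pi$. A distribution $\eta$ on $\Theta$ is \emph{stationary} if one period of universal compliance preserves it. We regard such an $\eta$ as part of the protocol. Let $V(\theta)$ be the expected discounted sum of payoffs of a compliant user with label $\theta$. Then $V\le g/h$, and the social welfare, that is, the mean one-period payoff, is $U=h\int V\,d\eta$.

Let $m\le1/2$ be the mass of matches in which $H$ is recommended. Users outside these matches have nonpositive expected payoffs. Hence
\begin{equation}\label{e:welfare}
U\le m(g-s)\le\Ub,\qquad\text{and}\qquad U=\Ub\iff m=1/2 .
\end{equation}

\subsection{Sustainable Conditions}

\begin{definition}
A protocol is \emph{sustainable} if, when all others comply and their labels have law $\eta$, compliance maximizes a user's expected discounted payoff from every label, among all ways of choosing rates and efforts.
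\end{definition}

This is the best-response requirement of \cite[Def.~2]{lu}. For a server in a given match, let $V^+$ and $V^-$ be his expected next values after a good and a bad report. We call $D=\omega(V^+-V^-)$ his \emph{bonus}. He weakly prefers $H$ exactly when $(1-2\varepsilon)D\ge s$, that is, when $D\ge d$.

Our constructions have a common form. A \emph{schedule} is a finite Markov chain whose labels are marked client, server or suspended, with respective payoffs $g$, $-s$ and $0$. The transition from a server label may depend on a report that is good with probability $p$. Values and bonuses are computed in this chain.

\begin{lemma}[Implementation]\label{l:impl}
Suppose that a schedule has nonnegative values, bonuses at least $d$, and a stationary law giving the same mass $m>0$ to client labels and to server labels. Then it extends to a sustainable protocol with the same labels and with $U=m(g-s)$.
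\end{lemma}
\begin{IEEEproof}
Put $\lambda=1$ on client labels and $\lambda=0$ elsewhere. Recommend $H$ exactly when the server has a server label and the client has a client label. Follow the schedule in these matches, and for suspended users who choose $S$. In every other case assign a label $\theta_0$ of least value.

Under compliance the two sides have equal mass, so the values are those of the schedule. Where $H$ is recommended, the bonus makes it optimal. Where $L$ is recommended, the report has no effect and $L$ is optimal. A user with label $\theta$ who takes the wrong role earns at most $0$ now, and thus at most $\omega V(\theta_0)\le V(\theta)$ in total. So no one-period deviation is profitable. Since payoffs are bounded and discounted, no deviation is profitable.
\end{IEEEproof}

For the converse direction, fix a sustainable protocol. Draw $\theta$ from $\eta$, run one compliant period, and let $\theta'$ be the next label. Let $\mathcal G$ be the information consisting of $\theta$, the role, and the partner's label or the absence of a partner. Let $u$ be the expected current payoff given $\mathcal G$, and put
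\[
Z=\E[V(\theta')\mid\mathcal G],\qquad Y=u+\omega Z,\qquad\text{so that}\qquad V(\theta)=\E[Y\mid\theta].
\]
Let $A_C$ and $A_S$ be the events that the user is, respectively, the client and the server in a match where $H$ is recommended. Let $A_N$ be the remaining event. Then $\Pr(A_C)=\Pr(A_S)=m$. We have $u=g$ on $A_C$, $u=-s$ on $A_S$, and $-c\le u\le0$ on $A_N$. Write $\underline v$ for the essential infimum of $V(\theta)$. Pointwise statements below hold almost surely.

\begin{lemma}[Drift inequality]\label{l:drift}
We have $\underline v\ge0$. On $A_S$, the variable $y=Z-pd/\omega$ satisfies
\begin{equation}\label{e:y}
\underline v\le V^-\le y<y+d/\omega\le V^+,\qquad Y=r+\omega y .
\end{equation}
For a continuous convex function $F$ on $[-c,\infty)$, define
\[
T=\begin{cases}pF(y+d/\omega)+\varepsilon F(y)-F(Y)&\text{on }A_S,\\ F(Z)-F(Y)&\text{elsewhere.}\end{cases}
\]
Then $\E T\le0$.
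\end{lemma}
\begin{IEEEproof}
Choosing $S$ and $L$ forever yields zero, so $V\ge0$. On $A_S$, sustainability gives $V^+-V^-\ge d/\omega$. By stationarity $V(\theta')\ge\underline v$. A bad report has positive probability, so $V^-\ge\underline v$. Since $Z=pV^++\varepsilon V^-$ and $r=pd-s$, \eqref{e:y} follows.

With weights $(\varepsilon,p)$, the pairs $(y,y+d/\omega)$ and $(V^-,V^+)$ have the same mean, and the first lies between the points of the second. Convexity and Jensen's inequality therefore give $\E[F(V(\theta'))\mid\mathcal G]\ge T+F(Y)$ on $A_S$. Elsewhere this is Jensen's inequality alone. Finally, stationarity and Jensen's inequality give $\E F(V(\theta'))=\E F(V(\theta))\le\E F(Y)$.
\end{IEEEproof}

\begin{lemma}[Rent floor]\label{l:floor}
If $U=\Ub$, then $r<g$ and $\underline v\ge r/h$.
\end{lemma}
\begin{IEEEproof}
Here $A_N$ is null, so $Y\ge\min\{g,r\}+\omega\underline v$ by \eqref{e:y}. The same bound holds for $V(\theta)$, whence $\min\{g,r\}\le h\underline v\le\Ub<g$.
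\end{IEEEproof}

\subsection{Optimization Problem with Constraints}

\begin{definition}
The design problem is to determine $U^*(\omega)$, the supremum of $U$ over all sustainable protocols. A protocol is \emph{socially optimal} if it is sustainable and $U=\Ub$.
\end{definition}

Recommending $S$ and $L$ to everyone is sustainable, so $0\le U^*\le\Ub$. No protocol with $\lambda\equiv1/2$ is socially optimal, however many labels it has. Indeed, $m=1/2$ would then make $V$ constant almost everywhere, and the bonuses would be zero.

\section{OPTIMAL DESIGN OF TWO-SIDED RATING PROTOCOLS}

\subsection{Existence of a Socially Optimal Protocol}

\begin{theorem}\label{t:main}
A socially optimal protocol exists if and only if
\begin{equation}\label{e:main}
\omega(1+q\omega)(g-r)\ge d .
\end{equation}
In that case there is one with three labels and no suspension. Condition \eqref{e:main} holds for some $\omega<1$ if and only if $g>d$, and then it reads
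\[
\omega\ge\omega^*:=\frac{\sqrt{1+4qd/(g-r)}-1}{2q}.
\]
\end{theorem}
\begin{IEEEproof}
For the ``if'' part: Take the server label $0$ and the client labels $1$ and $2$. A client's label decreases by one. A server stays at $0$ after a bad report. After a good report he moves to $2$ with probability $q$, and to $1$ otherwise. The stationary law is $(1/2,\,p/2,\,\varepsilon/2)$, so the two sides have equal mass.

The values satisfy $V(j)=g+\omega V(j-1)$ for $j=1,2$. Thus $V(1)-V(0)=g-hV(0)$ and $V(2)-V(0)=(1+\omega)(g-hV(0))$. It follows that
\begin{equation}\label{e:D}
D=\omega X\bigl(g-hV(0)\bigr),\qquad hV(0)=pD-s .
\end{equation}
Hence $D=\omega X(g+s)/(1+p\omega X)$. Since $r=pd-s$, the inequality $D\ge d$ is equivalent to \eqref{e:main}. It implies $hV(0)\ge r>0$ and $V(1),V(2)>V(0)$. Lemma~\ref{l:impl} applies with $m=1/2$.

For the ``only if'' part: Define
\[
\varphi(x)=\max\{0,\ x,\ (x-h)/\omega\}.
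\]
This function is convex and nondecreasing. It equals $x$ on $[0,1]$ and $(x-h)/\omega$ on $[1,\infty)$. Consequently
\begin{equation}\label{e:phi}
\varphi(1+\omega x)\le1+\varphi(x)\quad(x\in\mathbb R),\qquad p\varphi(X)=p(1+q)=1 .
\end{equation}
Since $\varphi(0)=0$, it is also superadditive on $[0,\infty)$.

Take a socially optimal protocol. By Lemma~\ref{l:floor}, $G=g-r>0$. Apply Lemma~\ref{l:drift} with $F(v)=\varphi((v-r/h)/G)$.

On $A_C$, put $x=(Z-r/h)/G$. Then $(Y-r/h)/G=1+\omega x$, so $T\ge-1$ by \eqref{e:phi}.

On $A_S$, put $x=(y-r/h)/G$ and $k=d/(\omega G)$. Lemma~\ref{l:floor} and \eqref{e:y} give $x\ge0$ and $(Y-r/h)/G=\omega x$. Therefore
\[
T=p\varphi(x+k)+\varepsilon\varphi(x)-\varphi(\omega x)\ge p\varphi(k)+\varphi(x)-\varphi(\omega x)\ge p\varphi(k).
\]
Both events have probability $1/2$, so $\E T\le0$ forces $p\varphi(k)\le1$. By \eqref{e:phi} this means $k\le X$, which is \eqref{e:main}.

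Finally, \eqref{e:main} holds for some $\omega<1$ exactly when $(1+q)(g-r)>d$. This is $g-\varepsilon d>pd$, or $g>d$.
\end{IEEEproof}

\emph{Remark:} A good report earns $1/p$ turns as a client on average, which is what market balance permits, and the turns are taken as early as possible. In steady state each user is a client with probability $1/2$, and his long-run client/server ratio is one. A client's next label does not depend on his report, so he gains nothing by lying. Label $0$ has the least value, so admitting newcomers at label $0$ leaves no gain from whitewashing.

\subsection{Optimal Update Rules with Binary Labels and Fair Roles}

We say that a protocol has \emph{fair roles} if the successive roles of a compliant user, started from $\eta$, are independent fair coin tosses. The protocols of \cite{lu} have this property. The social optimum is compatible with it, because the noise in the report can help to toss the next coin.

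\begin{theorem}\label{t:binary}
\begin{enumerate}[(i)]
\item A socially optimal protocol with two labels exists if and only if $\omega\ge\omega_2:=d/g$.
\item A socially optimal protocol with fair roles, on any label set, exists if and only if $\omega\ge\omega_f:=(d+s)/(g+s)$. In that case two labels suffice.
\end{enumerate}
Neither construction uses suspension.
\end{theorem}
\begin{IEEEproof}
For the ``if'' part: Take the server label $0$, the client label $1$, and $\alpha\in(0,1]$. A server moves to $1$ with probability $\alpha$ after a good report, and otherwise stays at $0$. A client moves to $0$ with probability $p\alpha$. The uniform law is stationary, and
\[
D=\omega\alpha\bigl(V(1)-V(0)\bigr)=\frac{\omega\alpha(g+s)}{1+\omega(2p\alpha-1)},\qquad hV(0)=pD-s .
\]
If $D\ge d$, the values are positive and Lemma~\ref{l:impl} applies. For $\alpha=1$, the identity $(2p-1)d=s$ turns $D\ge d$ into $\omega g\ge d$. For $\alpha=1/(2p)$, every transition probability is $1/2$, so the roles are fair. Here $D\ge d$ reads $\omega(g+s)\ge2pd=d+s$.

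For the ``only if'' part of (i): Both labels have positive mass, since otherwise the bonuses vanish. Put $z_\theta=V(\theta)-r/h$ and $G=g-r$, and name the labels so that $z_0\le z_1$. Lemma~\ref{l:floor}, \eqref{e:y} and $V\le g/h$ give $z_0\ge0$ and $d/\omega\le z_1\le G/h$.

The variable $Y-r/h$ is at least $G+\omega z_0$ for a client, and at least $\omega z_0$ for a server. Hence $z_0\ge\lambda(0)G+\omega z_0$, and so $z_0\ge\lambda(0)G/h\ge\lambda(0)d/\omega$. Also $z_1\ge\lambda(1)d/\omega$. The mean of $\lambda$ is $1/2$, so averaging gives
\[
\frac{g-d}{2h}=\frac{\Ub-r}{h}\ge\frac{d}{2\omega}.
\]
This is $\omega g\ge d$.

For the ``only if'' part of (ii): Under a socially optimal protocol, each period's expected payoff is $g$ or $-s$ according to the role. Fair roles therefore give $\E[Y\mid A_S]=-s+\omega\Ub/h$. By \eqref{e:y} and Lemma~\ref{l:floor}, this is at least $r/h$. Rearranging gives $\omega(\Ub+s)\ge r+s$, that is, $\omega(g+s)\ge d+s$.
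\end{IEEEproof}

If $g>d$, then $\omega^*<\omega_2<\omega_f<1$. For the first inequality, note that the left side of \eqref{e:main} at $\omega=d/g$ equals $d(1+q\varepsilon\omega h)>d$. Thus exactly three labels are needed on $[\omega^*,\omega_2)$, and a fourth never lowers the threshold.

The protocols declared optimal in \cite[Thm.~3]{lu} have maximal reward factors. That is, a compliant client receives label $1$, and so does a server whose report is at least as good as the recommended effort.

\begin{corollary}\label{c:compare}
Suppose that a protocol of \cite{lu} with maximal reward factors is sustainable and has $m>0$. Then $\omega>\omega_f$. Hence a binary protocol with fair roles is socially optimal, and has strictly higher welfare.
\end{corollary}
\begin{IEEEproof}
A compliant user receives label $0$ only after serving and being misreported, so $\eta(1)\ge1-\varepsilon/2>p$. A good report always leads to label $1$, so the bonus condition gives $\Delta:=V(1)-V(0)\ge d/\omega$. A user with label $0$ who chooses $S$ and $L$ pays nothing and reaches label $1$ with probability at least $\varepsilon$. Hence $hV(0)\ge\varepsilon\omega\Delta\ge r$, and
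\[
\Ub\ge U=hV(0)+h\eta(1)\Delta>r+phd/\omega .
\]
Thus $\omega(g-d)>h(d+s)$, which is $\omega>\omega_f$. The given protocol has $U<\Ub$ because $\lambda\equiv1/2$.
\end{IEEEproof}

The corollary uses sustainability against all rates, as \cite[Def.~2]{lu} requires. The closed-form conditions in \cite{lu} test only deviations to rates above $1/2$.

\subsection{Existence of a Protocol with Positive Welfare}

Define
\[
\Psi(\omega)=\omega\bigl[r+X(g-hr)\bigr]=\omega(1+q\omega)g+\omega^2(1-q+q\omega)r .
\]
This function increases from $0$ to $\infty$ on $[0,\infty)$. Let $\omega_0$ be the positive root of $\Psi=d$.

\begin{theorem}\label{t:exist}
\begin{enumerate}[(i)]
\item If $\omega>\omega_0$, a sustainable protocol with four labels, one of them suspended, has positive welfare.
\item If $\omega<\omega_0$ and $\omega^2\le1-\varepsilon$, then $U^*(\omega)=0$.
\item If $g>d$ and $\omega\le(1-2\varepsilon)\omega^*$, then $U^*(\omega)=0$.
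\end{enumerate}
\end{theorem}
\begin{IEEEproof}
For (i): Modify the schedule of Theorem~\ref{t:main} so that a bad report leads to a suspended label $\bot$. From $\bot$ the user returns to $0$ with probability $t$ per period. For $t>0$, the stationary masses of $0,1,2,\bot$ are proportional to $1,p,\varepsilon,\varepsilon/t$. The two sides therefore have equal positive mass.

The values are continuous in $t\in[0,1]$. At $t=0$ we have $V(\bot)=0$, $V(0)=pD-s$ and
\[
D=\omega Xg+\omega(1-hX)(pD-s).
\]
The right side is affine in $D$ with slope in $(0,1)$, and equals $\Psi(\omega)>d$ at $D=d$. Hence $D>d$ and $V(0)>0$ at $t=0$, and also for small $t>0$. The other values are then nonnegative, and Lemma~\ref{l:impl} applies.

For (ii): By \eqref{e:welfare}, it suffices to rule out $m>0$. If $m>0$, then \eqref{e:y} gives $d/\omega\le g/h$, so $G_0=g-hr>0$. Apply Lemma~\ref{l:drift} with $F(v)=\varphi((v-r)/G_0)$. On $A_N$ we have $Y\le Z$, so $T\ge0$. On $A_C$ we have $Y-r=G_0+\omega(Z-r)$, so $T\ge-1$ by \eqref{e:phi}. We show that $T>1$ on $A_S$, which contradicts $\E T\le0$.

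Put
\[
x=\frac{y}{G_0}\ge0,\qquad k=\frac{d/\omega-r}{G_0},\qquad \nu=\frac r{G_0}=\frac{\varepsilon\omega k}{1-\varepsilon\omega}.
\]
The hypothesis $\Psi(\omega)<d$ says that $k>X$. On $A_S$,
\[
T=p\varphi(x+k)+\varepsilon\varphi(x-\nu)-\varphi(\omega x).
\]
If $\omega x\le1$, then $T\ge p\varphi(k)+(p/\omega-\omega)x>1$, because $\omega^2\le p$.

If $\omega x>1$, then $\varphi(\omega x)=x-h/\omega$. Bound the other two terms using $\varphi(z)\ge(z-h)/\omega$. Since $p>\varepsilon^2\omega/(1-\varepsilon\omega)$ and $pX=\omega+ph$, we get
\[
\omega T\ge hx+k\Bigl(p-\frac{\varepsilon^2\omega}{1-\varepsilon\omega}\Bigr)
>\omega+\frac{h(1+p\omega)}{\omega}-\frac{\varepsilon^2\omega X}{1-\varepsilon\omega}.
\]
It remains to check that $h(1+p\omega)(1-\varepsilon\omega)\ge\varepsilon^2\omega^2X$. From $\omega^2\le p$ we have $\omega^2X\le pX\le1$ and $\varepsilon\le h(1+\omega)$. So the right side is at most $\varepsilon h(1+\omega)$. Moreover,
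\[
(1+p\omega)(1-\varepsilon\omega)-\varepsilon(1+\omega)=p(1-\varepsilon\omega^2)+(1-3\varepsilon)\omega\ge\tfrac34p-\tfrac12\sqrt p>0,
\]
where we used $\varepsilon\omega^2\le\varepsilon p\le1/4$ and $p>1/2$.

For (iii): Here $\omega^2\le p$ and $r<\varepsilon g$. Therefore
\[
\Psi(\omega)\le\omega X(g+r)\le(1-2\varepsilon)\,d\,\frac{g+r}{g-r}<\frac{(1-2\varepsilon)(1+\varepsilon)}{1-\varepsilon}\,d<d,
\]
and (ii) applies.
\end{IEEEproof}

For $g>d$, Theorems~\ref{t:main} and~\ref{t:exist} thus solve the design problem for every $\omega$ outside the interval $((1-2\varepsilon)\omega^*,\omega^*)$.

\subsection{Optimal Welfare When the Social Optimum Is Out of Reach}

Now let $s<g<d$, so that $0<\Ub<\min\{r,g\}$. For $-s<w<r$, define
\[
M(w,\xi)=p\,e^{-\xi(w+pd)}+\varepsilon\,e^{\xi(r-w)} .
\]
As a function of $\xi$, this is strictly convex and tends to infinity as $\xi\to\infty$. At $\xi=0$ it equals $1$ and has derivative $-(w+s)<0$. So $M(w,\cdot)=1$ has a unique positive root $\xi(w)$, with $M<1$ between $0$ and the root and $M>1$ beyond it. By the implicit function theorem, $\xi(w)$ is smooth.

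\begin{theorem}\label{t:rate}
If $s<g<d$ and suspension is allowed, then
\[
\lim_{\omega\to1}\,(1-\omega)\ln\bigl(\Ub-U^*(\omega)\bigr)=-I,\qquad I=\int_0^{\Ub}\xi(w)\,dw\in(0,\infty).
\]
\end{theorem}
\begin{IEEEproof}
Fix $\zeta\in(0,1)$ and $0<w_1<\Ub<w_2<\min\{r,g\}$. The Appendix proves two estimates for all small $h$, with positive constants $\kappa$ and $K$ independent of $h$. Every sustainable protocol satisfies
\begin{equation}\label{e:low}
\Ub-U\ge\kappa\exp\Bigl(-\frac{1+\zeta}{h}\int_0^{w_2}\xi(w)\,dw\Bigr),
\end{equation}
and some sustainable protocol with $O(1/h)$ labels satisfies
\begin{equation}\label{e:up}
\Ub-U\le\frac Kh\exp\Bigl(-\frac{1-\zeta}{h}\int_0^{w_1}\xi(w)\,dw\Bigr).
\end{equation}
Take logarithms and let $h\to0$. Then let $\zeta\to0$ and $w_1,w_2\to\Ub$.
\end{IEEEproof}

\subsection{Optimal Design with Multiple Levels of Effort}

Replace $\{H,L\}$ by any measurable set of efforts. Effort $a$ has a bounded cost $s(a)\ge0$, produces a good report with probability $p(a)\in(0,1)$, and gives the client $p(a)b-c$. Assume that some effort $a_0$ has $s(a_0)=0$ and $p(a_0)b\le c$. Assume also that $p(a)b-s(a)$ has a unique maximizer $a^*$. In this subsection put $p=p(a^*)$, $s=s(a^*)$, $g=pb-c$ and $\Ub=(g-s)/2$, and assume $g>s>0$. Redefine
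\[
d=\sup_{a:\,p(a)<p}\frac{s-s(a)}{p-p(a)},\qquad r=pd-s,\qquad n=\Bigl\lfloor\frac1p\Bigr\rfloor,\qquad q=\frac1p-n,\qquad X=\sum_{j=0}^{n-1}\omega^j+q\omega^n .
\]

\begin{theorem}\label{t:effort}
In this model a socially optimal protocol exists if and only if $\omega X(g-r)\ge d$. In that case $\lceil1/p\rceil+1$ labels suffice, without suspension.
\end{theorem}
\begin{IEEEproof}
Comparison with $a_0$ gives $d\ge s/p$, so $r\ge0$. Optimality of $a^*$ gives $d\le b$. A bonus that induces $a^*$ must be at least $d$. A bonus of exactly $d$ does induce it. Efforts with $p(a)<p$ are deterred by the definition of $d$, and for the others $d(p(a)-p)\le b(p(a)-p)\le s(a)-s$.

For the ``if'' part: Use the server label $0$ and the client labels $1,\dots,\lceil1/p\rceil$. A client's label decreases by one. A server stays at $0$ after a bad report. After a good report he moves to $n+1$ with probability $q$, and to $n$ otherwise. Each service earns $p(n+q)=1$ client turn on average, so the stationary law is balanced. The equations \eqref{e:D} hold again, so $D\ge d$ and the values are nonnegative.

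With probability $1-d/D$, replace the report by an independent simulated report that is good with probability $p$. This leaves the compliant chain unchanged and makes the bonus exactly $d$. The proof of Lemma~\ref{l:impl} now applies with $a^*$ and $a_0$ in place of $H$ and $L$.

For the ``only if'' part: Welfare $\Ub$ requires that almost everyone be matched and that $a^*$ be used. So Lemmas~\ref{l:drift} and~\ref{l:floor} hold with $1-p$ in place of $\varepsilon$. Put $x_j=(1-\omega^j)/h$ and $\ell_j(x)=j+(x-x_j)/\omega^j$, and let $\varphi=\max\{0,\ell_0,\dots,\ell_n\}$.

This convex nondecreasing function interpolates the points $(x_j,j)$ for $0\le j\le n+1$. Hence $\varphi(0)=0$ and $p\varphi(X)=p(n+q)=1$. Also $\ell_{j+1}(1+\omega x)=1+\ell_j(x)$ and $\ell_0(1+\omega x)\le1+\max\{0,x\}$. Thus \eqref{e:phi} holds, and the ``only if'' argument of Theorem~\ref{t:main} applies unchanged.
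\end{IEEEproof}

\section{EVALUATION RESULTS}

Table~\ref{tab:num} evaluates the closed-form thresholds for $b=1$. The first row is the baseline of \cite{lu}. The columns $\pi$ and $\pi_s$ give the discount factors that \cite{lu} requires for its ordinary and its stricter recommended strategy. At those discount factors its protocols still lose welfare. The next three columns are thresholds for the full social optimum.

\begin{table}[ht]
\centering
\caption{Thresholds on the Discount Factor}\label{tab:num}
\begin{tabular}{ccc|cc|ccc|c}
\hline
$c$&$s$&$\varepsilon$&$\pi$&$\pi_s$&$\omega_f$&$\omega_2$&$\omega^*$&$\omega_0$\\
\hline
0.4&0.2&0.05&0.8658&0.8490&0.5630&0.4040&0.4038&0.3929\\
0.4&0.1&0.05&0.7547&0.7379&0.3248&0.2020&0.2019&0.1995\\
0.2&0.2&0.05&$>1$&$>1$&0.4444&0.2963&0.2961&0.2906\\
0.4&0.2&0.10&0.9433&0.9079&0.6429&0.5000&0.4987&0.4657\\
\hline
\end{tabular}
\end{table}

In the baseline, the social optimum is attained for $\omega\ge0.404$, and no protocol has positive welfare for $\omega\le0.392$. In the third row, the conditions of \cite{lu} fail for every $\omega$, whereas $\omega\ge0.297$ gives the social optimum. In all four rows two labels come within $0.002$ of the best threshold. Almost all of the gain comes from recommending roles.

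\section{CONCLUSION AND FUTURE WORK}

We determined exactly when the service exchange dilemma can be resolved in steady state without any loss of welfare. The condition is necessary for all two-sided rating protocols, and a three-label protocol attains it. Several questions remain.

First, we have not determined the value of $U^*$ between $\omega_0$ and $\omega^*$. When $g\le d$ the social optimum is never attained, and our rate of convergence excludes the boundary case $g=d$.

Second, Theorem~\ref{t:exist} leaves open the point $\omega=\omega_0$ and the range $\sqrt{1-\varepsilon}<\omega<\omega_0$. We also do not know whether Theorem~\ref{t:exist}(i) and Theorem~\ref{t:rate} hold without suspension.

Third, all our results use binary reports and a continuum of users. Richer reports and finite populations require further work.

\section*{Appendix}

Fix $w_3$ with $w_2<w_3<\min\{r,g\}$, and let $J=[-s/2,w_3]$. Put
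\[
\Phi(w)=(1\pm\zeta)\int_0^w\xi(z)\,dz,\qquad f(v)=\exp\bigl(-\Phi(hv)/h\bigr)\quad(hv\in J),
\]
with the plus sign in part A and the minus sign in part B. Throughout, $h$ is small. The positive constants $\kappa$ and $K$ may change from line to line, and depend on neither $h$ nor the protocol.

The function $f$ is decreasing. It is convex, since $f''=(\Phi'^2-h\Phi'')f$. For bounded $x$, Taylor's theorem gives, uniformly,
\begin{equation}\label{e:taylor}
f(v+x)=f(v)\,e^{-x\Phi'(hv)}\bigl(1+O(h)\bigr).
\end{equation}
The points $(v-r+d)/\omega$ and $(v-r)/\omega$ differ from $v$ by $(hv+pd)/\omega$ and $(hv-r)/\omega$. Hence, for $-c\le v\le w_2/h$,
\begin{equation}\label{e:M}
pf\Bigl(\frac{v-r+d}{\omega}\Bigr)+\varepsilon f\Bigl(\frac{v-r}{\omega}\Bigr)=f(v)\bigl[M(hv,\Phi'(hv))+O(h)\bigr].
\end{equation}

\subsection{Proof of \eqref{e:low}}

Let $f_*=f(w_2/h)\le1$. Define $F=f-f_*$ on $[-c,w_2/h]$ and $F=0$ beyond. Then $F$ is convex and nonnegative, and $F\ge f-f_*$ on $[-c,w_3/h]$. Apply Lemma~\ref{l:drift}, and write $\iota=\Pr(A_N)=1-2m$.

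If $hY>w_2$, then $F(Y)=0$ and $T\ge0$. Suppose that $hY\le w_2$.
\begin{itemize}
\item On $A_S$ we have $y=(Y-r)/\omega$. By compactness, $M(w,\Phi'(w))\ge1+2\kappa$ on $J$. So \eqref{e:M} gives $T\ge\kappa f(Y)\ge\kappa f_*$.
\item On $A_C$ we have $Z-Y=(hY-g)/\omega\le-(g-w_2)$. So \eqref{e:taylor} gives $T\ge\kappa f_*$.
\item On $A_N$ we have $T\ge-F(-c)\ge-K$.
\end{itemize}
Now $Y+c\ge0$ and $h\E Y=U\le\Ub<w_2$. Markov's inequality gives
\[
\Pr(hY\le w_2)\ge1-\frac{\Ub+hc}{w_2+hc}\ge\kappa .
\]
Therefore $0\ge\E T\ge\kappa f_*(\kappa-\iota)-K\iota$, and so $\iota\ge\kappa^2f_*/(K+\kappa)$. By \eqref{e:welfare}, $\Ub-U\ge\Ub\iota$. This proves \eqref{e:low}.

\subsection{Proof of \eqref{e:up}}

\emph{The schedule.} Now $M(w,\Phi'(w))$ is bounded away from $1$ from below on $J$. Choose an integer $N$, independent of $h$, so large that $\mu=r/N$ satisfies
\begin{equation}\label{e:mesh}
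e^{\mu\max_J\Phi'}M(w,\Phi'(w))\le1-2\kappa\qquad(w\in J).
\end{equation}
Take the grid of multiples of $\mu$ from $r$ up to the first multiple exceeding $w_2/h+2d$. A label is a grid point $v$ together with a mark. The mark is suspended if $v<2r$, server if $2r\le v<w_1/h$, and client if $v\ge w_2/h$. For $w_1/h\le v<w_2/h$ both active marks exist. On each arrival at such a point, the mark is client with probability $t\in[0,1]$ and server otherwise.

From $v$, compute the target
\[
\frac v\omega\ \text{(suspended)},\qquad\frac{v-g}\omega\ \text{(client)},\qquad\frac{v-r}\omega\ \text{(server, bad report)},\qquad\frac{v-r+d}\omega\ \text{(server, good report)}.
\]
Round it randomly to the neighboring grid points, preserving its mean. For small $h$ we have $hv<g$ everywhere, and $hv<r$ at server labels. So the second and third targets lie in $[r,v)$, and the fourth lies in $(v,v+2d]$. The first lies in $(v,v+\mu)$. All targets are thus within the range of the grid.

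At every label, $v$ equals the current payoff plus $\omega$ times the expected next grid point. So the value of the label is $v>0$, and every bonus is exactly $d$.

From any label, the chain can descend below $2r$ and then climb to the server label $2r$. It therefore has a unique stationary law, which is continuous in $t$. Let $m_C$, $m_S$ and $\iota$ be the stationary masses of client, server and suspended labels.

\emph{Few users are suspended.} Put $w_c=w_2$ if $t=0$, and $w_c=w_1$ otherwise. Client labels of positive stationary mass satisfy $hv\ge w_c$. We bound the expected one-step change of $f(v)$.
\begin{itemize}
\item At a server label it is at most $-\kappa f(v)$, by \eqref{e:M} and \eqref{e:mesh}.
\item At a suspended label it is at most $-\kappa h$. Indeed, the chain either stays or moves up by $\mu$. It moves with probability $hv/(\omega\mu)\ge h$, and $f(v)-f(v+\mu)\ge\kappa$ on $[r,2r]$.
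\item At a client label with $hv\ge w_c$ it is at most $f(w_c/h-2g-\mu)\le Kf(w_c/h)$.
\end{itemize}
The stationary mean of this change is zero, so
\begin{equation}\label{e:lyap}
h\iota+\E[f(v);\ \text{server}]\le K\exp\bigl(-\Phi(w_c)/h\bigr).
\end{equation}
In particular, $\iota\le Kh^{-1}\exp(-\Phi(w_1)/h)\to0$, uniformly in $t$.

\emph{The two sides can be balanced.} The stationary mean payoff is
\begin{equation}\label{e:bal}
h\E v=gm_C-sm_S=\Ub(1-\iota)+\tfrac12(g+s)(m_C-m_S).
\end{equation}
For $t=1$, every label reachable from $2r$ has $v\le w_1/h+2d+\mu$. Then $h\E v\le w_1+O(h)<\Ub(1-\iota)$, so $m_C<m_S$.

For $t=0$, fix $w\in(\Ub,w_2)$. By \eqref{e:lyap},
\[
\Pr(\text{server},\ hv\le w)\le K\exp\bigl(-(\Phi(w_2)-\Phi(w))/h\bigr)\to0 .
\]
Clients have $hv\ge w_2$, and $\iota\to0$. Thus $h\E v\ge w-o(1)>\Ub$, and \eqref{e:bal} gives $m_C>m_S$.

By continuity, $m_C=m_S$ for some $t\in(0,1)$. For this $t$, Lemma~\ref{l:impl} gives a sustainable protocol with $U=\Ub(1-\iota)$, and \eqref{e:lyap} yields \eqref{e:up}.

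\end{document}
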